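# THE HALPERN–ISHIKAWA ALGORITHM WITH VANISHING STEPS FOR A FINITE FAMILY OF LIPSCHITZ PSEUDOCONTRACTIVE MAPPINGS IN $L_p$ AND RELATED BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hilbert space, the cyclic Halpern–Ishikawa algorithm is known to converge strongly for finitely many Lipschitz pseudocontractive multi-valued self-mappings of a closed convex set that have a common fixed point. We prove that, with suitable vanishing step sizes, the same algorithm converges strongly to a common fixed point in every uniformly convex and uniformly smooth Banach space $E$ such that the modulus of convexity of $E$ or of $E^*$ is not $O(t^4)$. This includes $L_p$ for all $1<p<\infty$. One choice of parameters serves all these spaces and all Lipschitz constants. The exponent $4$ in the theorem is sharp: with the same parameters, the algorithm fails for two linear mappings on a smooth, $4$-uniformly convex space of dimension four.

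**Keywords:** Accretive mapping; Common fixed point; Halpern–Ishikawa algorithm; Modulus of convexity; Pseudocontractive mapping; Strong convergence.

**2020 AMS Subject Classification:** 47H06, 47H10, 47J26, 46B20.

## 1. Introduction

Let $E$ be a real Banach space. Its *modulus of convexity* is
$$\delta_E(t)=\inf\{1-\tfrac12\|x+y\| : \|x\|\le1,\ \|y\|\le 1,\ \|x-y\|\ge t\},\qquad 0\le t\le 2 .$$
The space is *uniformly convex* if $\delta_E(t)>0$ for $t>0$, and *$q$-uniformly convex* if $\delta_E(t)\ge ct^q$ for some $c>0$. It is *uniformly smooth* exactly when $E^*$ is uniformly convex. In that case the duality mapping $J:E\to E^*$, given by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is single-valued and uniformly continuous on bounded sets.

We say that $E$ has *property* $(C_q)$ if it is uniformly convex, uniformly smooth, and
$$\limsup_{t\downarrow0}\frac{\max\{\delta_E(t),\delta_{E^*}(t)\}}{t^q}=\infty .$$
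Clearly $(C_3)$ implies $(C_4)$. For $1<p<\infty$, either $L_p$ or its dual is $2$-uniformly convex [8], so $L_p$ has $(C_3)$.

Let $K$ be a nonempty closed convex subset of a uniformly smooth space $E$. Write $CB(K)$ for the nonempty closed bounded subsets of $K$, and $D$ for the Hausdorff metric. A mapping $T:K\to CB(K)$ is *$L$-Lipschitz* if $D(Tx,Ty)\le L\|x-y\|$ for all $x,y\in K$. It is *pseudocontractive* if
$$\langle u-v,J(x-y)\rangle\le\|x-y\|^2\qquad (x,y\in K,\ u\in Tx,\ v\in Ty).$$
A mapping $A$ is *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. Thus $T$ is pseudocontractive exactly when $I-T$ is accretive. We put $F(T)=\{x:x\in Tx\}$.

Ishikawa [10] introduced his two-step iteration for Lipschitz pseudocontractions on compact convex subsets of a Hilbert space. Adding Halpern's anchor [7] removes the need for compactness; for families of single-valued mappings in Hilbert space see [6, 19]. Woldeamanuel, Sangago and Zegeye [17] considered Lipschitz pseudocontractive mappings $T_1,\dots,T_N:K\to CB(K)$ and the scheme $x_1=w\in K$,
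$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nu_n, & u_n\in T_nx_n,\\ z_n=(1-\gamma_n)x_n+\gamma_nw_n, & w_n\in T_ny_n,\\ x_{n+1}=\alpha_nw+(1-\alpha_n)z_n,\end{cases}\tag{1}$$
where the index of $T$ is read modulo $N$. They choose $u_n,w_n$ with $\|u_n-w_n\|\le2D(T_nx_n,T_ny_n)$ and work with parameters satisfying
$$\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad 0<\alpha\le\gamma_n\le\beta_n\le\beta<\frac1{1+\sqrt{1+4L^2}}.\tag{2}$$
Their Theorem 4.1 states that in a Hilbert space, if there is a common fixed point, then $\{x_n\}$ converges strongly to the one nearest to $w$.

That proof rests on an identity for $\|tx+(1-t)y\|^2$ which holds only in inner product spaces. In Banach spaces other methods have been used. Chidume and Zegeye [5] treat one mapping by a regularized iteration in the spirit of Bruck [3]. Yao and Liou [18] treat finite families by an implicit scheme, and Ofoedu and Shehu [13] propose another process for finite families. Aoyama and Toyoda [1] study Halpern's method for strongly nonexpansive mappings, such as exact resolvents.

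**Question.** Does Scheme (1) itself converge in Banach spaces, in particular in $L_p$, and how much convexity does it need?

In Section 3 we prove convergence in every space with $(C_4)$, under explicit conditions on vanishing parameters. These conditions hold for
$$\alpha_n=(n+1)^{-a},\quad \beta_n=(n+1)^{-b},\quad \gamma_n=(n+1)^{-c},\qquad 0<b\le c,\quad b+c<a<2b+c,\quad a\le1,\tag{3}$$
for instance when $a=1$ and $b=c=2/5$. A second theorem, for spaces with $(C_3)$, allows less regular parameters and contains Theorem 4.1 of [17]. In Section 4 we show that $4$-uniform convexity of $E$, or of $E^*$, is not enough for any of the sequences (3).

The difficulty is the following. An Ishikawa step of size $\beta$ differs from a resolvent step by $O(\beta^3)$. In $L_p$ with $p\ge3$, uniform convexity guarantees a gain of only order $\beta^p$ for the resolvent step, and this error can cancel it. We linearize the mappings and show that, under $(C_4)$, the gain is on average of order $\beta^2$ unless all residuals are small.

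## 2. Preliminaries

In this section $E$ is uniformly convex and uniformly smooth, and $K\subseteq E$ is nonempty, closed and convex. If $x,y\in E$ and $f,g\in E^*$ have norm at most $1$ and $f(x)=1$, then
$$2\delta_E(\|x-y\|)\le1-f(y),\qquad 2\delta_{E^*}(\|f-g\|)\le1-g(x).\tag{4}$$

All linear operators below are bounded. A linear operator $B$ is accretive if and only if $\|e^{-tB}\|\le1$ for all $t\ge0$, as one sees by differentiating $\|e^{-tB}x\|^2$. We also use that a Lipschitz curve in a reflexive space is differentiable almost everywhere [2, Chapter 5].

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $E_{\mathcal U}$ consists of classes $[x_k]$ of bounded sequences, with norm $\lim_{\mathcal U}\|x_k\|$. Since $E$ is uniformly convex, $(E_{\mathcal U})^*=(E^*)_{\mathcal U}$ [9]. We have $\delta_{E_{\mathcal U}}(t)\ge\delta_E(t/2)$, and likewise for the duals. Hence $(C_q)$ passes to $E_{\mathcal U}$, and $J[x_k]=[Jx_k]$. Property $(C_q)$ also passes to a closed subspace $X$, since $\delta_X\ge\delta_E$ and, by the Hahn–Banach theorem, $\delta_{X^*}\ge\delta_{E^*}$.

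The first lemma is a version of the known single-valuedness of lower semicontinuous accretive mappings (compare [4]). It does not require $K$ to have interior points.

**Lemma 2.1.** *A Lipschitz pseudocontractive mapping $T:K\to CB(K)$ is single-valued.*

**Proof.** Let $u,u'\in Tx$, and put $x_t=(1-t)x+tu$ and $x_t'=(1-t)x+tu'$. The Lipschitz condition gives $v_t\in Tx_t$ and $v'_t\in Tx'_t$ with $v_t\to u$ and $v'_t\to u'$ as $t\downarrow0$. Pseudocontractivity yields $\langle v_t-v'_t,J(u-u')\rangle\le t\|u-u'\|^2$. In the limit, $\|u-u'\|^2\le0$. ∎

From now on we identify such mappings with mappings $K\to K$. In particular, no selection rule is needed in (1). We write $A=I-T$, $A_i=I-T_i$ and $\ell=1+L$, where $L$ is a common Lipschitz constant.

The next lemma compares an Ishikawa step with a resolvent step, as is customary for the extragradient method [12].

**Lemma 2.2.** *Let $T:K\to K$ be $L$-Lipschitz and pseudocontractive. Let $0<\gamma\le\beta\le1/(2\ell)$, $\theta=\gamma/\beta$ and $\lambda=\beta/(1-\beta)$. There is a nonexpansive mapping $R_\beta:K\to K$ with $F(R_\beta)=F(T)$ such that*
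$$x=R_\beta x+\lambda AR_\beta x,\qquad \|x-R_\beta x\|\le2\beta\|Ax\|\qquad(x\in K).$$
*Moreover, $z=(1-\gamma)x+\gamma T((1-\beta)x+\beta Tx)$ satisfies*
$$\|z-(1-\theta)x-\theta R_\beta x\|\le2\ell^2\gamma\beta^2\|Ax\|.\tag{5}$$

**Proof.** The mapping $\Phi(v)=(1-\beta)x+\beta Tv$ is a contraction of $K$ with constant $\beta L\le1/2$. Let $R_\beta x$ be its fixed point. This gives the stated identity and $F(R_\beta)=F(T)$. The identity and the accretivity of $A$ show that $R_\beta$ is nonexpansive. Also $\|x-R_\beta x\|\le2\|x-\Phi(x)\|=2\beta\|Ax\|$. Finally, $z=(1-\theta)x+\theta\Phi^2(x)$ and $\|\Phi^2(x)-R_\beta x\|\le(\beta L)^2\|x-R_\beta x\|$. ∎

A retraction $Q$ of $K$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ whenever $t\ge0$ and the argument lies in $K$. There is at most one sunny nonexpansive retraction onto a given set, and in Hilbert space it is the metric projection.

Reich [14] proved the following. If $S:K\to K$ is nonexpansive and $F(S)\ne\emptyset$, then the solution of $\xi_t=tw+(1-t)S\xi_t$ converges strongly as $t\downarrow0$. Its limit, as a function of $w\in K$, is the sunny nonexpansive retraction onto $F(S)$. We need a standard consequence (compare [16]).

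**Lemma 2.3.** *Let $T_1,\dots,T_N:K\to K$ be Lipschitz and pseudocontractive, with $\mathcal F=\bigcap_iF(T_i)\neq\emptyset$. Then there is a sunny nonexpansive retraction $Q_{\mathcal F}$ of $K$ onto $\mathcal F$. If $w\in K$, $p=Q_{\mathcal F}w$, and $\{v_n\}\subset K$ is bounded with $A_iv_n\to0$ for every $i$, then*
$$\limsup_n\langle w-p,J(v_n-p)\rangle\le0.$$

**Proof.** Let $S$ be the mean of the $N$ mappings $R_{1/(2\ell)}$ associated with the $T_i$. By strict convexity $F(S)=\mathcal F$, so Reich's theorem gives $Q_{\mathcal F}$ and $\xi_t\to p$. By Lemma 2.2, $v_n-Sv_n\to0$. Since $I-S$ is accretive and $t(w-\xi_t)=(1-t)(I-S)\xi_t$, we get $\limsup_n\langle w-\xi_t,J(v_n-\xi_t)\rangle\le0$. Let $t\downarrow0$ and use the uniform continuity of $J$ on bounded sets. ∎

The following is a block form of a lemma of Saejung and Yotkaew [15].

**Lemma 2.4.** *Let $a_n,D_n\ge0$, let $\{b_n\}$ be bounded, and let $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$. Suppose that, for large $n$,*
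$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n-D_n .$$
*Let $I_k=\{n:n_k\le n<n_{k+1}\}$, where $n_1<n_2<\cdots$, and assume that $\sigma_k:=\sum_{I_k}\alpha_n\to0$. Suppose that $\limsup_k\max_{I_k}b_n\le0$ along every subsequence of blocks on which $\sum_{I_k}D_n=O(\sigma_k)$. Then $a_n\to0$.*

**Proof.** Fix $\varepsilon>0$ and let $C=\sup|b_n|$. For large $k$, iteration over $I_k$ gives
$$a_{n_{k+1}}-\varepsilon\le(a_{n_k}-\varepsilon)\prod_{I_k}(1-\alpha_n)+\sum_{I_k}\omega_n\big(\alpha_n(b_n-\varepsilon)-D_n\big),$$
where $\omega_n=\prod_{j\in I_k,\,j>n}(1-\alpha_j)\in[\frac12,1]$. The last sum is nonpositive if $\sum_{I_k}D_n\ge2C\sigma_k$. By hypothesis it is also nonpositive for all but finitely many of the other blocks. Since $\sum\alpha_n=\infty$, it follows that $\limsup a_{n_k}\le\varepsilon$. Finally, $a_n\le a_{n_k}+C\sigma_k$ on $I_k$. ∎

Next comes a mean value theorem that preserves accretivity. Linearization by smoothing and weak limits is a classical technique for Lipschitz mappings [2, Chapter 7].

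**Lemma 2.5.** *Suppose that $0\in K$ and $E=\overline{\operatorname{span}}\,K$. Let $A:K\to E$ be $\ell$-Lipschitz and accretive, with $A0=0$. For each $u\in K$ there is a linear accretive operator $B$ on $E$ with $\|B\|\le\ell$ and $Bu=Au$.*

**Proof.** Let $V$ be the span of a finite subset of $K$ containing $u$, and let $0<\varepsilon<1$. The interior $\Omega$ of $K\cap V$ relative to $V$ is nonempty and has $0$ in its closure. Choose $v\in\Omega$ with $\|v\|\le1$. The segment $c(t)=\varepsilon v+(1-\varepsilon)tu$, $0\le t\le1$, is a compact subset of $\Omega$.

Convolve $A|_\Omega$ with a smooth probability density on $V$ supported in a sufficiently small ball about $0$. Near the segment, the resulting mapping $\tilde A$ is $C^1$, $\ell$-Lipschitz, and within $\ell\varepsilon$ of $A$. It is accretive, being an average of translates of $A$. Therefore
$$B_{V,\varepsilon}=\int_0^1\tilde A'(c(t))\,dt:V\to E$$
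satisfies $\|B_{V,\varepsilon}h\|\le\ell\|h\|$ and $\langle B_{V,\varepsilon}h,Jh\rangle\ge0$ for $h\in V$. Moreover,
$$(1-\varepsilon)B_{V,\varepsilon}u=\tilde A(c(1))-\tilde A(c(0))=Au+O(\varepsilon),$$
uniformly in $V$.

Put $B_{V,\varepsilon}h=0$ for $h\notin V$, and direct the pairs $(V,\varepsilon)$ by increasing $V$ and decreasing $\varepsilon$. Closed balls of $E$ are weakly compact. By Tychonoff's theorem, a subnet converges weakly at every $h\in\operatorname{span}K$. The limit is linear, satisfies both inequalities, and maps $u$ to $Au$. Extend it to $E$ by continuity. ∎

**Definition 2.1.** A linear accretive operator $B$ is *flat at $x$* if $\langle Bx,Jx\rangle=\langle B^2x,Jx\rangle=0$.

**Lemma 2.6.** *Let $T$ be as in Lemma 2.2, with $0\in F(T)$ and $E=\overline{\operatorname{span}}\,K$. Let $\{x_k\}\subset K$ be bounded, let $0<\beta_k\to0$, and suppose that*
$$\|x_k\|^2-\|R_{\beta_k}x_k\|^2=o(\beta_k^2).$$
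*Then there is a linear accretive operator $B$ on $E_{\mathcal U}$, flat at $x=[x_k]$, with $\|B\|\le\ell$ and $Bx=[Ax_k]$.*

**Proof.** Put $v_k=R_{\beta_k}x_k$ and $\lambda_k=\beta_k/(1-\beta_k)$. Then $[v_k]=x$. Lemma 2.5 gives operators $B_k$ with $B_kv_k=Av_k$, so that $x_k=(I+\lambda_kB_k)v_k$. The operator $B[h_k]=[B_kh_k]$ is accretive, has norm at most $\ell$, and satisfies $Bx=[Ax_k]$.

Flatness is trivial if $x=0$. Otherwise, taking limits along $\mathcal U$, we have $\|x_k\|-\|v_k\|=o(\lambda_k^2)$. Put $f_k=Jv_k/\|v_k\|$. Then
$$0\le\lambda_kf_k(B_kv_k)=f_k(x_k)-\|v_k\|\le\|x_k\|-\|v_k\|,$$
so $f_k(B_kv_k)=o(\lambda_k)$. Taylor expansion now gives
$$\|v_k\|\ge f_k(e^{-\lambda_kB_k}v_k)=\|v_k\|+\tfrac12\lambda_k^2f_k(B_k^2v_k)+o(\lambda_k^2),$$
$$\|x_k\|\ge f_k\big(e^{-\lambda_kB_k}(I+\lambda_kB_k)v_k\big)=\|v_k\|-\tfrac12\lambda_k^2f_k(B_k^2v_k)+O(\lambda_k^3).$$
Together these show that $f_k(B_k^2v_k)\to0$. ∎

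**Lemma 2.7.** *Let $B$ be a linear accretive operator on $E$, flat at a unit vector $x$, and let $\kappa=\langle B^3x,Jx\rangle$. Then $\kappa\ge0$. Moreover, $Bx=0$ if $E$ has $(C_3)$, or if $E$ has $(C_4)$ and $\kappa\le0$.*

**Proof.** With $f=Jx$ and $t\downarrow0$,
$$0\le1-f(e^{-tB}x)=\tfrac16\kappa t^3+O(t^4).\tag{6}$$
Thus $\kappa\ge0$.

Suppose that $Bx\ne0$. Then $B^*f\neq0$, since otherwise $f(e^{-tB}x)=1$ and (4) would give $e^{-tB}x=x$ for all $t\ge0$. Hence there is $c>0$ with $\|x-e^{-tB}x\|\ge ct$ and $\|f-e^{-tB^*}f\|\ge ct$ for small $t$. By (4) and (6), both $\delta_E(ct)$ and $\delta_{E^*}(ct)$ are $O(t^3)$, and both are $O(t^4)$ if $\kappa=0$. This contradicts the respective hypothesis. ∎

Under $(C_4)$ we must therefore eliminate the cubic term. The next result does so when flatness persists along a curve.

**Proposition 2.1.** *Let $E$ have $(C_4)$, and let $x:(0,1)\to E$ have a Lipschitz derivative. Suppose that for each $t$ there are linear accretive operators $B_1(t),\dots,B_N(t)$ of norm at most $\ell$, each flat at $x(t)$, such that*
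$$\dot x(t)=-S(t)x(t),\qquad S(t)=\sum_{i=1}^NB_i(t).$$
*Then $B_i(t)x(t)=0$ for all $i$ and $t$. No regularity of $t\mapsto B_i(t)$ is assumed.*

**Proof.** Flatness gives $\frac{d}{dt}\|x(t)\|^2=0$. The case $x\equiv0$ is trivial, so by scaling we assume $\|x(t)\|=1$. Put $f_t=Jx(t)$ and $g_t=S(t)^*f_t$.

*Step 1. For every $t$,*
$$g_t(x(t))=g_t(\dot x(t))=0.\tag{7}$$
*Equivalently, $S(t)$ is flat at $x(t)$.*

The first equality is immediate. Fix $t$, let $B=B_i(t)$, and take $h=\pm s^{3/2}$ with $s\downarrow0$. We have $x(t+h)=x(t)+h\dot x(t)+O(s^3)$ and $f_t(\dot x(t))=0$. Flatness of $B$ therefore gives
$$1\ge f_t(e^{-sB}x(t+h))=1\mp s^{5/2}f_t(B\dot x(t))+O(s^3).$$
Both signs are allowed, so $f_t(B\dot x(t))=0$. Summing over $i$ proves (7).

*Step 2. For $v\in E$ and $0<a<b<1$, the function $t\mapsto g_t(v)$ is Riemann integrable on $[a,b]$, and*
$$f_b(v)-f_a(v)=\int_a^bg_t(v)\,dt.\tag{8}$$

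Take a partition $a=t_0<\dots<t_m=b$ with lengths $h_j=t_j-t_{j-1}$, mesh $h$, and arbitrary tags $\tau_j\in[t_{j-1},t_j]$. The operators $V_j=e^{-h_jS(\tau_j)}$ have norm at most $1$ and satisfy
$$V_jx(t_{j-1})=x(t_j)+O(h_j^2).$$
Define $\varphi_m=f_b$ and $\varphi_{j-1}=V_j^*\varphi_j$. Then $\|\varphi_j\|\le1$ and $\varphi_j(x(t_j))=1+O(h)$. By (4), $\max_j\|\varphi_j-f_{t_j}\|\to0$ as $h\to0$. Since $t\mapsto f_t$ is uniformly continuous,
$$\varphi_j-\varphi_{j-1}=h_jS(\tau_j)^*\varphi_j+O(h_j^2)=h_j\big(g_{\tau_j}+o(1)\big),$$
uniformly in $j$ and in the tags. Hence $\sum_jh_jg_{\tau_j}\to f_b-f_a$, which proves (8).

*Step 3. The curve is constant.*

Let $Y$ be the closed span of the curve. It is separable, and the functionals $g_t$ are uniformly bounded. By Step 2 and Lebesgue's criterion for Riemann integrability, almost every $t$ is a continuity point of $\tau\mapsto g_\tau(v)$ for all $v\in Y$ simultaneously. Also $\ddot x(t)$ exists, and lies in $Y$, for almost every $t$. Fix a point with both properties and shift time so that it is $0$. Put $\mu=g_0(\ddot x(0))$.

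By (7), uniformly for $\tau$ between $0$ and $s$,
$$g_\tau(x(s))=g_\tau\big(x(s)-x(\tau)-(s-\tau)\dot x(\tau)\big)=\tfrac12\mu(s-\tau)^2+o(s^2).$$
Thus (8) gives
$$0\le1-f_0(x(s))=\int_0^sg_\tau(x(s))\,d\tau=\tfrac16\mu s^3+o(|s|^3).$$
This holds for both signs of $s$, so $\mu=0$.

Write $S=S(0)$ and $\kappa=f_0(S^3x(0))$. Using the last two displays and $x(-s)=x(0)+sSx(0)+O(s^2)$, we have, as $s\downarrow0$,
$$f_0(x(-s))=1+o(s^3),\qquad f_0(Sx(-s))=o(s^2),$$
$$f_0(S^2x(-s))=\kappa s+O(s^2),\qquad f_0(S^3x(-s))=\kappa+O(s).$$
Consequently,
$$1\ge f_0(e^{-sS}x(-s))=1+\tfrac13\kappa s^3+o(s^3),$$
and $\kappa\le0$. Lemma 2.7 yields $Sx(0)=0$. So $\dot x=0$ almost everywhere, and by continuity everywhere.

*Step 4. Each summand vanishes.*

Fix $t$ and $i$, and omit $t$ from the notation. By Step 3, $Sx=0$, so $e^{-\tau S}x=x$ for $\tau\ge0$. By (4), also $e^{-\tau S^*}f=f$, and hence $S^*f=0$.

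Let $B=B_i$ and $C=\sum_{j\ne i}B_j$. Then $C$ is accretive, $Cx=-Bx$ and $C^*f=-B^*f$. In particular, $C$ is flat at $x$. For $W\in\{B,C\}$, fixed $\tau\ge0$ and $s\downarrow0$,
$$1\ge f(e^{-sB}e^{-\tau S}e^{-sW}x)=1+s^2f(Be^{-\tau S}Wx)+O(s^3).$$
The two choices of $W$ give opposite coefficients of $s^2$. Hence $f(Be^{-\tau S}Bx)=0$ for all $\tau\ge0$. Differentiation at $\tau=0$ gives $f(BSBx)=0$. By Lemma 2.7 applied to $C$,
$$0\le f(C^3x)=f(BCBx)=-f(B^3x).$$
Lemma 2.7 applied to $B$ now gives $Bx=0$. ∎

## 3. Convergence results for a finite family of Lipschitz pseudocontractive mappings in Banach spaces

**Theorem 3.1.** *Let $K$ be a nonempty closed convex subset of a real Banach space $E$ with property $(C_4)$. Let $T_i:K\to CB(K)$, $i=1,\dots,N$, be Lipschitz pseudocontractive mappings with $\mathcal F=\bigcap_iF(T_i)\ne\emptyset$. Suppose that $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset(0,1)$ satisfy:*

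(i) *$\gamma_n\le\beta_n$ and $\sum\alpha_n=\infty$;*

(ii) *$\alpha_n=o(\gamma_n\beta_n)$ and $\gamma_n\beta_n^2=o(\alpha_n)$;*

(iii) *$\gamma_{n+1}/\gamma_n\to1$ and $\beta_{n+1}/\beta_n=1+O(\gamma_n)$.*

*Then, for every $w\in K$, the sequence (1) converges strongly to $Q_{\mathcal F}w$.*

**Proof.** By Lemma 2.1 the mappings are single-valued. Translate so that $Q_{\mathcal F}w=0$, and replace $E$ by the closed span of $K$. By (i) and (ii), all three parameter sequences tend to $0$. We consider only large $n$.

*Step 1. The basic inequality.* Let $R_n$ be the mapping $R_{\beta_n}$ associated with $T_n$, and put
$$\theta_n=\frac{\gamma_n}{\beta_n},\qquad\eta_n=\frac{\|x_n\|^2-\|R_nx_n\|^2}{\beta_n^2}\ge0 .$$
By (5), (ii) and $\|A_nx_n\|\le\ell\|x_n\|$, we have $\|z_n\|\le(1+\alpha_n/2)\|x_n\|$. Hence
$$\|x_{n+1}\|\le\alpha_n\|w\|+(1-\alpha_n/2)\|x_n\|\le\max\{2\|w\|,\|x_n\|\},$$
so $\{x_n\}$ is bounded. Using (5) again, with the convexity of $\|\cdot\|^2$,
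$$\|z_n\|^2\le(1-\theta_n)\|x_n\|^2+\theta_n\|R_nx_n\|^2+o(\alpha_n)=\|x_n\|^2-\gamma_n\beta_n\eta_n+o(\alpha_n).$$
The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,J(u+v)\rangle$ then gives
$$\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+\alpha_nb_n-\tfrac12\gamma_n\beta_n\eta_n,\qquad b_n=2\langle w,Jx_{n+1}\rangle+o(1).\tag{9}$$
Also, since $\alpha_n=o(\gamma_n)$ and $y_n-x_n\to0$,
$$x_{n+1}-x_n=-\gamma_nA_nx_n+o(\gamma_n).\tag{10}$$

*Step 2. Reduction to blocks.* Since $\sum\gamma_n=\infty$, we can split a tail of $\mathbb N$ into consecutive blocks $I_k$, each ending as soon as $\sum_{I_k}\gamma_n\ge1$. Then $\sum_{I_k}\gamma_n\to1$. By (iii), the ratios $\max_{I_k}\beta_n/\min_{I_k}\beta_n$ are bounded. Thus (ii) gives
$$\sigma_k:=\sum_{I_k}\alpha_n=o\big(\min_{I_k}\beta_n\big).$$
Consider a subsequence of blocks on which $\sum_{I_k}\gamma_n\beta_n\eta_n=O(\sigma_k)$. Along it,
$$\sum_{I_k}\gamma_n\eta_n\to0.\tag{11}$$
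We shall show that, along the same subsequence,
$$\max_{n\in I_k}\ \max_{1\le i\le N}\|A_ix_n\|\to0.\tag{12}$$
Given (12), formula (10) and Lemma 2.3 yield $\limsup_k\max_{I_k}b_n\le0$. Lemma 2.4 applied to (9) then gives $x_n\to0$, as required.

Suppose that (12) fails. After passing to a further subsequence and renumbering, there are an index $j$, a number $\varepsilon>0$ and integers $m_k\in I_k$ with $\|A_jx_{m_k}\|\ge\varepsilon$.

*Step 3. A limiting curve.* For $n\in I_k$ put $t_n=\sum_{m\in I_k,\,m<n}\gamma_m\in[0,1)$. Define $\xi_k:[0,1]\to K$ by interpolating linearly from $x_n$ at time $t_n$ to $x_{n+1}$ at time $t_n+\gamma_n$. By (10), these curves are uniformly Lipschitz.

By (10) and (iii),
$$x_{n+N}-x_n=-\gamma_n\sum_{i=1}^NA_ix_n+o(\gamma_n),$$
and these $N$ steps take time $N\gamma_n(1+o(1))$. Summing over consecutive groups of $N$ steps, we obtain
$$\Big\|\xi_k(t)-\xi_k(s)+\frac{t-s}N\sum_{i=1}^NA_i\xi_k(s)\Big\|\le C|t-s|^2+o(1)\qquad(k\to\infty),$$
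with $C$ independent of $s,t,k$.

In $E_{\mathcal U}$ define $x(t)=[\xi_k(t)]$ and $r_i(t)=[A_i\xi_k(t)]$. The functions $r_i$ are Lipschitz on $[0,1]$, and the last estimate shows that
$$\dot x(t)=-\frac1N\sum_{i=1}^Nr_i(t).$$

*Step 4. Flatness along the curve.* Fix $i$ and $t\in(0,1)$. For small $\rho>0$, consider the indices $n\in I_k$ with $n\equiv i\pmod N$ and $|t_n-t|\le\rho$. By (iii), the sum of $\gamma_n$ over these indices tends to $2\rho/N$. By (11), the least $\eta_n$ among them therefore tends to $0$. Letting $\rho$ decrease slowly with $k$, we find $\nu_k\in I_k$, for large $k$, such that
$$\nu_k\equiv i \pmod N,\qquad t_{\nu_k}\to t,\qquad\eta_{\nu_k}\to0.$$
Then $x(t)=[x_{\nu_k}]$. Lemma 2.6 provides a linear accretive operator $B_i(t)$ on $E_{\mathcal U}$, flat at $x(t)$, with $\|B_i(t)\|\le\ell$ and $B_i(t)x(t)=r_i(t)$.

Apply Proposition 2.1 in $E_{\mathcal U}$ to the operators $B_i(t)/N$. It shows that every $r_i$ vanishes on $(0,1)$, hence on $[0,1]$. But for $t^*=\lim_{\mathcal U}t_{m_k}$ we have $\|r_j(t^*)\|=\lim_{\mathcal U}\|A_jx_{m_k}\|\ge\varepsilon$. This contradiction proves (12). ∎

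Under $(C_3)$ no limiting curve is needed, and it suffices to compare the parameters within one cycle.

**Theorem 3.2.** *Let $E$ have $(C_3)$, and let $K,T_1,\dots,T_N$ be as in Theorem 3.1, with common Lipschitz constant $L$. Let $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset(0,1)$ satisfy* (i) *and*
$$\max_{n\le j<n+N}\alpha_j=o\Big(\min_{n\le j<n+N}\gamma_j\beta_j\Big).\tag{13}$$
*Assume also one of the following:*

(a) *$\gamma_n\beta_n^2=o(\alpha_n)$;*

(b) *$E$ is a Hilbert space and $\sup_n\beta_n<1/(1+\sqrt{1+L^2})$.*

*Then the sequence (1) converges strongly to $Q_{\mathcal F}w$.*

**Proof.** Normalize as before. In case (a), condition (ii) holds. Step 1 above did not use (iii), so $\{x_n\}$ is bounded and (9) holds.

In case (b) we use Ishikawa's estimate. Put $r=A_nx_n$ and $d=x_n-T_ny_n=\beta_nr+A_ny_n$. Since $\langle r,x_n\rangle\ge0$ and $\langle A_ny_n,y_n\rangle\ge0$, we have $\langle d,x_n\rangle\ge\beta_n\langle d,r\rangle-\beta_n^2\|r\|^2$. Also $z_n=x_n-\gamma_nd$ and $\|d-r\|\le L\beta_n\|r\|$. As $\gamma_n\le\beta_n$,
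$$\|z_n\|^2\le\|x_n\|^2+\gamma_n\beta_n\big(\|d-r\|^2-(1-2\beta_n)\|r\|^2\big)\le\|x_n\|^2-c\gamma_n\beta_n\|r\|^2,$$
where $c=\inf_n(1-2\beta_n-L^2\beta_n^2)>0$. So $\{x_n\}$ is bounded, and (9) holds with $\eta_n:=c\|A_nx_n\|^2$.

In both cases take consecutive blocks $I_k$ of length $N$. Along a subsequence on which $\sum_{I_k}\gamma_n\beta_n\eta_n=O(\sum_{I_k}\alpha_n)$, condition (13) gives $\max_{I_k}\eta_n\to0$.

We claim that $\max_{I_k}\|A_nx_n\|\to0$ along this subsequence. This is clear in case (b). If it failed in case (a), there would be indices $\nu_k\to\infty$ in one residue class $i$ with $\eta_{\nu_k}\to0$ and $\inf_k\|A_ix_{\nu_k}\|>0$. But Lemma 2.6, together with Lemma 2.7 in $E_{\mathcal U}$, gives $[A_ix_{\nu_k}]=0$.

Finally, $\|x_{n+1}-x_n\|\le\ell\|A_nx_n\|+O(\alpha_n)$, and each mapping occurs in each block. Hence $\max_{n\in I_k}\max_i\|A_ix_{n+1}\|\to0$. Lemmas 2.3 and 2.4 complete the proof. ∎

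The sequences (3) satisfy (i)–(iii) and (13). Either theorem therefore gives the following.

**Corollary 3.1.** *Let $1<p<\infty$, and let $E$ be a closed subspace of a real $L_p$ space, for example $\ell_p$ or a Sobolev space $W^{m,p}$ with its usual $p$-norm. Let $K,T_1,\dots,T_N$ be as in Theorem 3.1. With $\alpha_n=1/(n+1)$ and $\beta_n=\gamma_n=(n+1)^{-2/5}$, the sequence (1) converges strongly to $Q_{\mathcal F}w$.*

We turn to common zeros of accretive mappings.

**Theorem 3.3.** *Let $E$ have $(C_4)$, and let $A_1,\dots,A_N:E\to E$ be Lipschitz accretive mappings with $\mathcal F=\bigcap_iA_i^{-1}(0)\neq\emptyset$. Let the parameters be as in Theorem 3.1. Then the sequence defined by $x_1=w\in E$ and*
$$y_n=x_n-\beta_nA_nx_n,\qquad z_n=x_n-\gamma_nA_ny_n,\qquad x_{n+1}=\alpha_nw+(1-\alpha_n)z_n$$
*converges strongly to $Q_{\mathcal F}w$.*

**Proof.** Put $T_i=I-A_i$ and $\beta_n'=\beta_n/(1+\beta_n)$. For large $n$, the mapping $\Psi(v)=x_n-\beta_nA_nv$ is a contraction with constant $\beta_n\ell$ and fixed point $R_{\beta'_n}x_n$. Since $z_n=(1-\theta_n)x_n+\theta_n\Psi^2(x_n)$, estimate (5) holds with $R_{\beta'_n}$ in place of $R_{\beta_n}$. Formula (10) also holds, and $\beta_n'/\beta_n\to1$. The proof of Theorem 3.1 now applies with $R_n=R_{\beta'_n}$. ∎

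## 4. Sharpness of the exponent four

Theorem 3.1 applies to a uniformly convex and uniformly smooth space whenever the space or its dual is $q$-uniformly convex for some $q<4$. Neither alternative extends to $q=4$.

**Theorem 4.1.** *There exist a four-dimensional, uniformly smooth, $4$-uniformly convex space $E$, linear pseudocontractive mappings $T_1,T_2$ on $E$ with $\mathcal F=\{0\}$, and a point $w$, with the following property. For every choice of parameters (3), the sequence (1) converges to a point fixed by neither mapping. The same holds in a four-dimensional uniformly convex space whose dual is $4$-uniformly convex.*

**Proof.** *Step 1. The norm.* Regard $\mathbb C^2$ as a real space with Euclidean norm $|\cdot|$. Put
$$U_t(z_1,z_2)=(e^{it}z_1,e^{3it}z_2),\qquad w=(1,1),\qquad f(z)=\operatorname{Re}\big(\tfrac98z_1-\tfrac18z_2\big).$$
The function $\phi(t)=f(U_tw)=\frac32\cos t-\frac12\cos^3t$ satisfies
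$$\phi(0)=1,\qquad\phi''(0)=0,\qquad1-\phi(t)^2=\tfrac14(4-\cos^2t)\sin^4t.\tag{14}$$
Call a norm *admissible* if every $U_t$ is an isometry for it and both $w$ and $f$ have norm $1$.

Since $U_\pi=-I$, we have $|U_tw-\phi(t)w|\le C|\sin t|$. So, by (14), for small $\varepsilon>0$ the norm
$$\nu(z)=\big(f(z)^4+\varepsilon|z-f(z)w|^4\big)^{1/4}$$
satisfies $\nu(U_tw)\le1$ for all $t$. As $\nu\ge|f|$, the norm $\nu_+(z)=\max_t\nu(U_tz)$ is admissible.

Euclidean norms satisfy $|\frac{z+z'}2|^4+|\frac{z-z'}2|^4\le\frac12(|z|^4+|z'|^4)$. Apply this to both terms of $\nu^4$ and take the maximum over $t$. For some $c_0>0$ we get
$$\nu_+\big(\tfrac{z+z'}2\big)^4+c_0|z-z'|^4\le\tfrac12\big(\nu_+(z)^4+\nu_+(z')^4\big).\tag{15}$$
Thus $\nu_+$ is $4$-uniformly convex. The same construction in the dual space, with $U_t^*$ and with the roles of $w$ and $f$ exchanged, gives an admissible norm $\nu_-$ whose dual norm $\nu_-^*$ is $4$-uniformly convex.

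We combine the two by an averaging argument of Asplund type (compare [11]). The norms
$$\nu_k=\big((1-\tfrac1k)\nu_-^4+\tfrac1k\nu_+^4\big)^{1/4}$$
are admissible, tend to $\nu_-$, and satisfy (15) with constant $c_0/k$. By Lindenstrauss' duality formula [2, Appendix A], a norm is $4$-uniformly convex if and only if its dual has modulus of smoothness $O(t^{4/3})$. Hence
$$\nu_k^*(g+h)+\nu_k^*(g-h)-2\nu_k^*(g)\le C_k|h|^{4/3}\qquad(|g|=1).$$
Choose $\omega_k>0$ with $\sum\omega_k=1$ and $\sum\omega_kC_k<\infty$. Let $E$ be $\mathbb C^2$ with the norm whose dual is $\sum\omega_k\nu_k^*$. By the same duality, $E$ is $4$-uniformly convex. Its norm is admissible, because each $\nu_k^*$ is invariant, equals $1$ at $f$, and dominates $g\mapsto|g(w)|$.

Equality in the triangle inequality in $E^*$ forces equality for every $\nu_k^*$, and hence for their strictly convex limit $\nu_-^*$. So $E^*$ is strictly convex. Being finite-dimensional, $E$ is uniformly smooth.

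Exchanging the space and its dual in this construction gives an admissible norm for the last assertion of the theorem. The remaining steps apply to either norm.

*Step 2. The mappings.* Let $G(z_1,z_2)=(iz_1,3iz_2)$, $Pz=f(z)w$ and $H=I-P$. Define
$$T_1=P+G,\qquad T_2=P-G .$$
Since $G$ generates the isometries $U_t$, we have $\langle Gz,Jz\rangle=0$. Also $\|P\|=1$. Hence both mappings are pseudocontractive. A common fixed point satisfies $Gz=0$, so $\mathcal F=\{0\}$. Neither mapping fixes $w$. We show that nevertheless $x_n\to w$.

*Step 3. The iteration.* Here $A_1=H-G$, $A_2=H+G$, and $z_n=M_nx_n$ with
$$M_n=I-\gamma_nA_n-\gamma_n\beta_n(A_n-A_n^2).$$
By (5), $\|M_n\|\le1+o(\alpha_n)$. For the sequences (3), the quantities $\gamma_n\beta_n^2$, $\beta_{n+1}-\beta_n$ and $\gamma_{n+1}-\gamma_n$ are all $o(\alpha_n)$. Therefore, for odd $n$,
$$M_{n+1}M_n=I-2\gamma_nH+\gamma_nW_n+o(\alpha_n),\qquad W_n=\beta_n(A_1^2+A_2^2-2H)+\gamma_nA_2A_1 .$$
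We have $Hw=0$, $f\circ H=0$ and $f(G^2w)=\phi''(0)=0$. Hence $f(W_nw)=0$, that is, $HW_nw=W_nw$. The points $\zeta_n=w+\frac12W_nw$ thus satisfy
$$M_{n+1}M_n\zeta_n=\zeta_n+o(\alpha_n),\qquad\zeta_{n+2}-\zeta_n=o(\alpha_n),\qquad\zeta_n\to w .$$
Put $\rho_n=(1-\alpha_n)(1-\alpha_{n+1})$. Since $M_{n+1}w\to w$, two steps of (1) give
$$x_{n+2}=\rho_nM_{n+1}M_nx_n+(1-\rho_n)\zeta_n+o(\alpha_n).$$
For large odd $n$ we have $\rho_n\|M_{n+1}M_n\|\le1-\alpha_n$, and so
$$\|x_{n+2}-\zeta_{n+2}\|\le(1-\alpha_n)\|x_n-\zeta_n\|+o(\alpha_n).$$
Lemma 2.4, with one-point blocks and $D_n=0$, shows that $x_n\to w$ along odd $n$. Since $M_n\to I$ and $\alpha_n\to0$, the even terms have the same limit. ∎

**Remark 4.1.** The parameters (2) satisfy (i), (13) and (b), so Theorem 3.2 contains Theorem 4.1 of Woldeamanuel, Sangago and Zegeye [17]. In view of Lemma 2.1, case (b) is essentially the known single-valued Hilbert space result. The new content is Theorem 3.1, case (a) of Theorem 3.2, their consequences, and the counterexample above. Theorem 3.3 is the Banach space counterpart of Theorem 4.2 of [17].

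**Remark 4.2.** Outside Hilbert space our theorems require $\beta_n\to0$. We do not decide whether step sizes bounded away from zero can be used in $L_p$. Theorem 4.1 shows that the exponent in Theorem 3.1 is best possible. It does not assert failure in every space without $(C_4)$, or for parameters other than (3).
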